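# Optimism Without Closure: LSVI-UCB Is Doubly Exponentially Slow under Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Du and Krishnamurthy (2019) proved that LSVI-UCB has regret $\tilde O(H\sqrt{d^3T})$ under an assumption called optimistic closure. We study the algorithm when this assumption is weakened to Bellman completeness, where other methods still attain $\sqrt T$ regret. With any single confidence radius, its worst-case regret is linear in $T$, already for horizon 3, dimension 8 and four actions. With the best separate radius for each time step, the worst-case regret is $T^{1-2^{-\Theta(H)}}$, so the algorithm needs a number of episodes that is doubly exponential in the horizon. The upper bound in this statement requires only realizability and holds for generalized linear models.

## 1 Introduction

Optimistic least-squares value iteration, or LSVI-UCB, is the basic algorithm for exploration with linear function approximation. It fits $Q$-functions by backward regression, adds an elliptical bonus to each fit, and acts greedily. Jin et al. (2020) analyzed it in linear MDPs. Wang et al. (2019) extended the analysis to generalized linear models under *optimistic closure*, which requires the Bellman backup of every bonus-augmented function to lie in the model class.

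Wang et al. point out that batch reinforcement learning needs less than this, and they ask for weaker assumptions. The batch condition is *Bellman completeness*, which concerns only functions without a bonus. In the linear case it is now known to suffice for both statistically and computationally efficient exploration, by means of other algorithms. The usual proof for LSVI-UCB breaks down in this setting. To our knowledge, it has not been determined whether the algorithm itself does.

A natural guess is that LSVI-UCB survives if its confidence radius is inflated by a factor of about $\sqrt d$ per time step, giving $\sqrt T$ regret with a constant exponential in the horizon $H$. We show that this is false. Without optimistic closure, the *exponent of $T$* deteriorates, however the radii are chosen. The best achievable exponent lies between
$$1-\tfrac12\left(\tfrac23\right)^{H-2}\qquad\text{and}\qquad 1-2^{-H}.$$
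The lower bound uses four actions, dimension $4(H-1)$ and i.i.d. initial states. It covers both constrained least squares and ridge regression.

## 2 Preliminaries

We use the model of Wang et al. (2019). An episode starts from a state drawn from a fixed distribution and lasts $H$ steps. Rewards are nonnegative and sum to at most 1 in each episode. Let $Q_h^\star$ and $V_h^\star$ be the optimal value functions. The expected regret over $T$ episodes can be written as
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{h=1}^H\big[V_h^\star(s_{h,t})-Q_h^\star(s_{h,t},a_{h,t})\big].$$

### 2.1 Function approximation and expressivity assumptions

The learner knows a feature map $\phi$ with values in the Euclidean unit ball $\mathbb B_d$. It also knows a monotone link $f:[-1,1]\to[-1,1]$ with $0<\kappa\le|f'|\le K$. The model class and its optimistic enlargement are
$$\mathcal G=\{f(\langle\phi,\theta\rangle):\theta\in\mathbb B_d\},\qquad \mathcal G_{\rm up}=\{\min(1,g+\gamma\|\phi\|_A):g\in\mathcal G,\ 0\le\gamma\le\Gamma,\ 0\preceq A\preceq I\}.$$
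Let $\mathcal T_hg(s,a)=\mathbb E[r_h+\max_{a'}g(s_{h+1},a')\mid s,a]$, with the second term omitted when $h=H$. Each of the following conditions, imposed for all $h$, implies the next.

- **Optimistic closure:** $\mathcal T_h\mathcal G_{\rm up}\subseteq\mathcal G$.
- **Bellman completeness:** $\mathcal T_h\mathcal G\subseteq\mathcal G$. This is the case $\Gamma=0$.
- **Realizability:** $Q_h^\star\in\mathcal G$.

### 2.2 Related work

Bellman completeness comes from the analysis of fitted value iteration (Munos and Szepesvári, 2008; Chen and Jiang, 2019). In the linear case, Zanette et al. (2020) obtain regret $\tilde O(Hd\sqrt T)$ with an inefficient algorithm. Polynomial-time algorithms are known for a constant number of actions (Golowich and Moitra, 2024), for deterministic dynamics (Wu et al., 2024), and for arbitrary finite action sets (Fan, 2026).

The closest work is that of Golowich and Moitra. They observe that backups of standard bonuses need not be linear, and they design new bonuses whose backups are. That observation identifies an obstacle to the analysis of LSVI-UCB. We prove that the obstacle causes regret under every choice of radii.

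Zhang, Zheng and Xue (2026) give gap-dependent lower bounds for LSVI-style algorithms in linear MDPs, where the $\sqrt T$ rate is intact. Weisz et al. (2021) prove a lower bound exponential in $\min(d,H)$ under realizability. It does not constrain the exponent of $T$ for fixed $d$ and $H$.

Our construction uses a small feature component to magnify a small error in the regression targets. This idea appears in work on misspecified linear bandits (Lattimore et al., 2020), and amplification across time steps appears in offline lower bounds (Wang, Foster and Kakade, 2021). In our instances the model is exactly complete, so the algorithm's own bonuses and data collection must create the errors.

## 3 On Bellman completeness

We identify a state with the set of its actions' feature vectors. Given vectors $u,z^1,z^2$, consider two *segment* states and one *parallelogram* state:
$$\{u,\ u+2z^1\},\qquad\{u,\ u+2z^2\},\qquad\{u,\ u+z^1,\ u+z^2,\ u+z^1+z^2\}.$$

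**Fact 1.** For every $\theta$, the value $\max_a\langle\theta,\phi(s,a)\rangle$ of the parallelogram is the average of the values of the two segments.

*Proof.* Both quantities equal $\langle\theta,u\rangle+\langle\theta,z^1\rangle_++\langle\theta,z^2\rangle_+$. ∎

This is the classical additivity of support functions under Minkowski sums. It means that linear value functions cannot distinguish the parallelogram from a random segment.

Optimistic functions can distinguish them. Ignoring normalization, take $u=0$, orthonormal $z^1,z^2$, and the function $\|\phi\|_2-(1-\epsilon)\langle z^1+z^2,\phi\rangle$ with $|\epsilon|\le1/4$. Each segment has value $2\epsilon_+$, while the parallelogram has value $\epsilon_+$. A discrepancy appears as soon as the bonus outweighs the estimated loss from moving in the directions $z^i$.

## 4 Algorithm and main results

We allow LSVI-UCB a separate radius $\gamma_h\ge0$ for each step. It starts from $\bar Q_{h,0}\equiv1$ and acts greedily with respect to $\bar Q_{h,t-1}$ in episode $t$. Write $\phi_{h,\tau}=\phi(s_{h,\tau},a_{h,\tau})$ and $\bar V_{h,t}=\max_a\bar Q_{h,t}(\cdot,a)$, with $\bar V_{H+1,t}\equiv0$. After episode $t$ the algorithm computes, for $h=H,\dots,1$,
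$$y_\tau=r_{h,\tau}+\bar V_{h+1,t}(s_{h+1,\tau}),\qquad \hat\theta_{h,t}\in\arg\min_{\theta\in\mathbb B_d}\sum_{\tau\le t}\big(y_\tau-f(\langle\phi_{h,\tau},\theta\rangle)\big)^2,$$
$$\Lambda_{h,t}=I+\sum_{\tau\le t}\phi_{h,\tau}\phi_{h,\tau}^\top,\qquad U_{h,t}(\phi)=f(\langle\phi,\hat\theta_{h,t}\rangle)+\gamma_h\|\phi\|_{\Lambda_{h,t}^{-1}},\qquad\bar Q_{h,t}=\min(1,U_{h,t}).$$
We call $U$ the *index*. With equal radii, this is Algorithm 1 of Wang et al. (2019). Our lower bounds also cover the ridge estimate $\hat\theta_{h,t}=\Lambda_{h,t}^{-1}\sum_\tau\phi_{h,\tau}y_\tau$ of Jin et al. (2020), with $\bar Q$ clipped to $[-1,1]$.

The radii may depend on $T$, $d$ and $H$, but they are fixed during the run, as in both papers. The choice among least-squares minimizers is arbitrary. Ties among actions may also be broken arbitrarily, unless $\max(\gamma_1,\gamma_2)>\sqrt T/2$. In that case we assume they are broken by a fixed order, uniformly at random, or by the unclipped index. Some restriction is necessary: with huge radii all actions tie forever, and the tie-breaking rule could run a different algorithm.

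### 4.1 Main results

Let $\mathcal R(T,\gamma)$ be the supremum of the algorithm's regret over Bellman complete MDPs with the identity link, horizon $H$, four actions and dimension $4(H-1)$. Below, $c_H>0$ and $T_H$ depend only on $H$.

**Theorem 1.** For every $H\ge3$, every $T\ge T_H$ and all radii,
$$\mathcal R(T,\gamma)\ge c_H\,T\min\{1,\gamma_3/\gamma_2\}^2,$$
where the minimum is read as 1 if $\gamma_2=0$. In particular, every common radius gives linear regret.

So the theorem of Wang et al. fails at $\Gamma=0$, whatever radius is used. Inflating the radius by a factor of $\mathrm{poly}(d,\log T)$ per step still leaves regret $T/\mathrm{polylog}(T)$. The next result covers all remaining choices.

**Theorem 2.** For every $H\ge3$, every $T\ge T_H$ and all radii,
$$\mathcal R(T,\gamma)\ge c_H\,T^{\,1-\frac12(2/3)^{H-2}}.$$

The exponent is $2/3$ for $H=3$, $7/9$ for $H=4$, and $23/27$ for $H=5$. Its geometric convergence to 1 is the correct behavior.

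**Theorem 3.** For every link as in Section 2.1 and every $d$, $H$ and $T\ge2$, there are radii such that LSVI-UCB with constrained least squares satisfies
$$\mathrm{Reg}(T)=O\Big(H\,(K/\kappa)^2\,\big(d\ln((2+K)TH)\big)^{3/2}\;T^{\,1-2^{-H}}\Big)$$
on every realizable MDP.

Fix $H$ and let $\epsilon\to0$. Up to constants and logarithms, optimally tuned LSVI-UCB needs between $\epsilon^{-2(3/2)^{H-2}}$ and $\epsilon^{-2^H}$ episodes to guarantee average regret $\epsilon$ under Bellman completeness. Under optimistic closure, $\epsilon^{-2}$ episodes suffice.

## 5 Proof Sketch

Write $b_h=\gamma_h/\sqrt T$. This is the order of the bonus of a frequently played action at step $h$.

**Optimism at old states.** The regression at step $h-1$ evaluates the *current* optimistic values at states visited in the past. A bad action at such a state is explored only until its index falls to that of the good action. If its index later rises, the targets of many old samples rise at once.

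**An amplifier.** A bad action with a constant gap receives about $\gamma_h^2$ samples. We give $\Theta(T)$ other samples a component $\pm b_h\sqrt\rho$ in its direction. These samples lower its bonus by only $O(\rho)$. A difference of order $b_h\sqrt\rho$ between their targets raises its estimate by order $\rho$. With suitable constants the second effect wins, and the states of Section 3 turn it into a difference of order $\rho$ between targets at step $h-1$.

**A cascade.** If $b_h\le\rho$, step $h$ therefore turns a discrepancy of order $\rho^{3/2}$ into one of order $\rho$. If $b_h$ is much larger than $\rho$, step $h$ can create a discrepancy of order $\rho$ directly, because one rare sample can cut a bonus by a constant factor. We use the first step of the second kind as a seed, and the preceding steps as ampl\-ifiers. At step 1 the error makes a suboptimal action look best. That action avoids all the affected states, so their values are not corrected while it is played.

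**The upper bound.** If estimation errors are a fraction $\delta$ of the bonus, a clipped index can rise by only $O(\delta)$ over time. Balancing this rise against the size of the bonus loses one square root per step.

## 6 Discussion

Under Bellman completeness, the best regret exponent of LSVI-UCB is $1-2^{-\Theta(H)}$, just as it is under realizability alone. Optimistic closure is therefore responsible for the algorithm's $\sqrt T$ rate, and bonuses such as those of Golowich and Moitra (2024) address a real failure.

We have not determined the exact base, which lies between $3/2$ and $2$. Our lower bounds are specific to this algorithm and to the identity link. They do not cover radii that change during the run, or variants that take a running minimum of their estimates (He et al., 2023).

## A Proofs of basic results

Appendices A and B use the identity link and apply to both estimators.

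**Lemma 1.** Group the samples of a regression by feature vector. Let group $j$ have feature $\phi_j$, size $N_j$ and mean target $\bar y_j$. For every $\theta^\circ\in\mathbb B_d$,
$$\|\hat\theta-\theta^\circ\|_\Lambda\le2+E,\qquad\text{where }E^2=\sum_jN_j(\bar y_j-\langle\theta^\circ,\phi_j\rangle)^2.$$

*Proof.* Put $\xi=\hat\theta-\theta^\circ$ and $F^2=\sum_jN_j\langle\xi,\phi_j\rangle^2$. For the constrained estimator, first-order optimality and Cauchy–Schwarz give $F^2\le EF$, and also $\|\xi\|_2\le2$. For ridge regression they give $\|\xi\|_\Lambda^2\le EF+\|\xi\|_2\le(E+1)\|\xi\|_\Lambda$. ∎

Extreme radii are handled by standard bandit examples.

**Lemma 2.** For sufficiently large $T$, the following hold.

1. If $\gamma_h\le G$ for some $h$, then $\mathcal R(T,\gamma)\ge cT$. Here $c>0$ and the threshold on $T$ depend only on $G$ and $H$.
2. If $h\in\{1,2\}$ and $\gamma_h\ge2$, then $\mathcal R(T,\gamma)=\Omega(T\min\{1,b_h\})$.

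*Proof.* Let $s=2^{-h}$. Each step $j<h$ has one state, with no reward and a feature of length $2^{-j}$ in its own coordinate. At step $h$, a good and a bad action have features $se_1$ and $se_2$. All later features and rewards are zero. The transition part of any backup has weight norm at most $1/2$. The MDP is thus Bellman complete whenever the reward weights have norm at most $1/2$.

(1) The good action pays $0$ or $s/2$ with equal probability, and the bad action pays $s/8$. With probability $1/2$, the state at step $h$ offers only the bad action. Let $n_0=\lceil(16(G+1)/s)^2\rceil$.

With probability $4^{-n_0}$, the first $n_0$ episodes offer only the bad action and the first $n_0$ rewards of the good action are zero. On this event, the bad action's index is at least $s/16$ after episode $n_0$. The good action's index is below $s/16$ after $n_0$ plays, so it is never played again. This gives linear regret.

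(2) The rewards are deterministic, equal to $\min\{1,b_h\}/8$ and $0$. Consider an episode after $T/2$ before which the bad action has been played fewer than $T/10$ times. The good action's index is at most $b_h/8+\gamma_h/\sqrt{0.4T}<1.8b_h$. The bad action's index is at least $\min\{s(\gamma_h-1),\gamma_h/\sqrt{16+T/10}\}\ge2b_h$.

If $b_h\le1/2$, the bad action is strictly preferred after clipping. Otherwise, give it two of the four action labels, including the first. Each permitted tie-breaking rule then selects it with probability at least $1/2$. In both cases it is played $\Omega(T)$ times in expectation. ∎

## B Proofs of Theorems 1 and 2

Fix $H\ge3$, and let $Z$ be sufficiently large in terms of $H$. Until Section B.5, the constants in $O$, $\Omega$ and $\Theta$ depend **only on $H$, and not on $Z$**. Quantities written as $\Omega(\cdot)$ or $\Theta(\cdot)$ are positive.

**Proposition 1.** Let $3\le L\le H$ and $Z^{-4}\ge\rho_2\ge\dots\ge\rho_L>0$. Put $\eta_h=b_h\sqrt{\rho_h}$. Suppose that $b_1\le\rho_2$, that $b_L\ge Z^2\rho_L$, and that
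$$b_h\le\rho_h,\qquad T^{-1/2}\le\eta_h\le\rho_{h+1}/Z^2\qquad(2\le h<L).\tag{1}$$
Then $\mathcal R(T,\gamma)\ge\rho_2T/(20Z^6)$.

The hypotheses imply $\rho_h\gamma_h^2=\eta_h^2T\ge1$ for $2\le h<L$. They also imply $\gamma_h\ge Z^2$ and $\rho_h\ge T^{-1/2}$ for $2\le h\le L$, and hence $T\ge Z^8$.

### B.1 The construction

Let $v=1/(8H)$ and $p=1/40$. The states form layers $1,\dots,L$. Each layer has its own orthonormal coordinates, whose layer index we suppress. Actions are repeated as needed to make four. Unless stated otherwise, an action leads to an absorbing *sink* with zero features and reward.

Each layer $h\ge2$ has two distributions $\nu_h^+$ and $\nu_h^-$, with unassigned mass on the sink. For $\sigma=\pm1$, define
$$P_h^\sigma=\frac{1+\sigma\lambda_h}2\,\nu_{h+1}^++\frac{1-\sigma\lambda_h}2\,\nu_{h+1}^-,$$
where $\lambda_1=1$ and $\lambda_h=Z\eta_h/\rho_{h+1}\le1/Z$ for $2\le h<L$.

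**Layer $L$.** The coordinates are $w^1,w^2$, and rewards are zero. Let $\zeta=Z\rho_L/\gamma_L$, so that $\zeta^2T\le Z^{-2}$. The distribution $\nu_L^+$ gives mass $p/2$ to each of the two single-action states $\pm\zeta w^1$. The distribution $\nu_L^-$ does the same for $\pm\zeta w^2$.

**Middle layers $2\le h<L$.** The coordinates are $x,u,w^1,w^2$, and the reward is $v\langle u,\phi\rangle$. Put
$$e=w^1+w^2,\qquad z^i=\big(w^i-(1+Z\rho_h)u\big)/Z.$$

| State | Features of its actions | Mass in $\nu_h^+$ | Mass in $\nu_h^-$ |
|---|---|---|---|
| Relay $\sigma=\pm1$ | $x/2+\sigma\eta_he$ | $p$ each | $p$ each |
| Tuning $i=1,2$ | $u,\ w^i$ | $p$ each | $p$ each |
| Segment $i=1,2$ | $u,\ u+2z^i$ | $p/2$ each | $0$ |
| Parallelogram | $u,\ u+z^1,\ u+z^2,\ u+z^1+z^2$ | $0$ | $p$ |

Relay $\sigma$ has next-state distribution $P_h^\sigma$. A *probe* is an action other than $u$ at a segment or at the parallelogram.

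**Layer 1.** The coordinates are $x,w$, and the reward is $v\langle x+w,\phi\rangle$. There are two start states $\sigma=\pm1$, each of probability $(1-1/T)/2$. Start state $\sigma$ has two actions:

- *Entry* has feature $x/2+\sigma Z^{-2}w$ and next-state distribution $P_1^\sigma$. Let $q_\sigma$ be its optimal action value.
- *Exit* has feature $\alpha_\sigma w$, where $\alpha_\sigma=(q_\sigma-\rho_2)/v$.

The continuation value of an entry lies in $[0,v/8]$, so $\alpha_\sigma\in[1/4,1]$. Each exit costs exactly $\rho_2$.

**The trigger.** With the remaining probability $1/T$, the episode passes through $L-1$ states with zero features and rewards. It then reaches one of the two single-action states $\pm w^2$ in layer $L$, with equal probability.

**Lemma 3.** This MDP is Bellman complete.

*Proof.* All features lie in the unit ball, and the total reward lies in $[0,2v]$. Fix $\theta\in\mathbb B_d$ and let $V_\theta=\max_a\langle\theta,\phi(\cdot,a)\rangle$.

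The function $V_\theta$ has the same mean $F_h$ under $\nu_h^+$ and $\nu_h^-$. This follows from Fact 1 in the middle layers, and from symmetry in layer $L$. Both distributions put mass at least $7/8$ on the sink. So $|F_h|$ is at most one eighth of the norm of the layer-$h$ part of $\theta$.

The backup vanishes along the trigger path. It is therefore linear everywhere, with weight vector $\theta_r+2\sum_{h<L}F_{h+1}x_h$, where $\theta_r$ is the vector of reward weights. This vector has norm at most $v\sqrt L+1/4\le1$. ∎

### B.2 A good event

Apart from the trigger, only entries produce data in layers $h\ge2$. We say that it is *time $m$* when exactly $m$ entries have been completed. Let $\varepsilon_m=\min\{m^{2/3},\sqrt T\}/m$ and $p_h=p(2p)^{h-2}$.

**Lemma 4.** There are $m_0,\pi>0$, depending only on $H$, such that the following hold together with probability at least $1/20$.

1. There is exactly one trigger episode, and it lies in $(T/4,T/2]$. Each start state $\sigma$ occurs at least $T/10$ times before it.
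2. At every time $m\ge m_0$, each relay of layer $h$ has been visited $m(p_h+O(\varepsilon_m))=\Theta(m)$ times. Its empirical next-state distribution is within $O(\varepsilon_m)$ of $P_h^\sigma$ in total variation, and puts mass at least $3/4$ on the sink.
3. At every time $m\ge m_0$, each tuning state has been visited at least $\pi m$ times during the times $[m/2,m)$.
4. Whenever entry $\sigma$ has been played at least $T/20$ times, its empirical next-state distribution is within $O(T^{-1/2})$ of $P_1^\sigma$.

*Proof.* The statement about the trigger has probability at least $1/(5\mathrm e)>0.07$. Given the past and its start state, an entry visits any given relay or tuning state of layer $h$ with probability $p_h$.

There are $O(1)$ visit and transition counts. Each count, minus the sum of its conditional means, is a martingale in $m$ with increments bounded by 1. Apply Lemma 6 once for each $m$ at level $Cm^{2/3}$, and once in maximal form at level $C\sqrt T$. For large $C$, all these bounds hold with probability at least $0.99$. They imply items 2–4 for suitable $m_0$ and $\pi$. Since $T\ge Z^8$, the counts of start states also satisfy item 1 with probability at least $0.99$. ∎

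We work on this event from now on.

### B.3 The amplifier

Suppress the episode index, and define the *discrepancy*
$$D_h=\mathbb E_{\nu_h^+}\bar V_h-\mathbb E_{\nu_h^-}\bar V_h.$$
The *frozen period* runs from the end of the trigger episode until the next entry is taken, if there is one.

**Lemma 5.** For each $2\le h\le L$:

- **(a)** Before the trigger, $m|D_h|=O(\rho_hT/Z)$.
- **(b)** In the frozen period, if $m\ge T/10$, then $D_h=\Theta(Z\rho_h)$. Moreover, $|\bar V_h-V_h^\star|=O(Z^2\rho_h)$ on the supports of $\nu_h^\pm$.

*Proof.* We use backward induction on $h$.

In layer $L$, all targets are zero and $\|\hat\theta\|_2\le1$. The states $\pm\zeta w^i$ have indices of size at most $2Z\rho_L$, so they are not clipped. Averaging over signs cancels the linear terms. The matrix $\Lambda$ is diagonal, and therefore
$$D_L=pZ\rho_L\big(\Lambda_{11}^{-1/2}-\Lambda_{22}^{-1/2}\big).$$
Before the trigger, both diagonal entries lie in $[1,1+Z^{-2}]$. The trigger adds 1 to $\Lambda_{22}$. This proves (a) and (b) for $h=L$.

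Now fix a middle layer $h$, and drop its index from $\gamma,\rho,\eta,\lambda,\Lambda,U$. Define
$$B(\phi)=\gamma\|\phi\|_{\Lambda^{-1}},\qquad n^\star=\gamma^2/v^2,\qquad m_1=\lceil10n^\star/\pi\rceil=\Theta(\gamma^2),\qquad\beta_m=\gamma/\sqrt m.$$
Let $M=\begin{pmatrix}n_1&n_{12}\\n_{12}&n_2\end{pmatrix}$ be the $(w^1,w^2)$ block of the Gram matrix of the non-relay samples.

Let $N_\pm$ be the relay counts and $N=N_++N_-$. Let $\bar y_\pm$ be the mean targets at the two relays, and $\bar y$ the mean over both. For $m\ge m_0$, the vector
$$\theta^\circ=2\bar y\,x+vu$$
has norm at most $3/4$ and fits every non-relay sample exactly. Its residuals satisfy
$$\sum_\tau\phi_\tau\big(y_\tau-\langle\theta^\circ,\phi_\tau\rangle\big)=\eta Se,\qquad S=\frac{2N_+N_-}N(\bar y_+-\bar y_-).$$
By Lemma 4, $\bar y_+-\bar y_-=\lambda D_{h+1}+O(\varepsilon_m)$. Thus $S=\Theta(m)\lambda D_{h+1}+O(\sqrt T)$. The induction hypothesis and $\eta^2T=\rho\gamma^2\ge1$ give
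$$\eta|S|=O(\rho\gamma^2)\ \text{ before the trigger},\qquad\eta S=\Theta(Z^2\rho\gamma^2)\ \text{ in case (b)}.\tag{2}$$
Write $\xi=\hat\theta-\theta^\circ$.

**Step 1: the initial period.** Consider times $m_0\le m\le2m_1$ before the trigger. By Lemma 1, $\lambda\le1/Z$ and $\gamma\ge Z^2$,
$$\|\xi\|_\Lambda=O\big(\lambda\sqrt m+m^{1/6}\big)=O(\gamma/Z).$$
Hence every non-relay feature satisfies
$$U(\phi)=v\langle u,\phi\rangle+(1+O(1/Z))B(\phi).$$

In this period $B(u)\ge\gamma/\sqrt{1+m}=\Omega(1)$. So $w^i$ can be played only when $B(w^i)\ge v+\Omega(1)$. After $k$ plays, $B(w^i)\le\gamma/\sqrt{1+k}$. Thus $w^i$ is played at most $(1-\Omega(1))n^\star$ times up to time $2m_1$. Probes contribute $O(\gamma^2/Z^2)$ to each entry of $M$. Consequently,
$$n_i\le n^\star\quad\text{up to time }2m_1.\tag{3}$$

By time $m_1$, tuning state $i$ has been visited at least $10n^\star$ times. So at some visit, $u$ was chosen there after having been played at least $8n^\star$ times. At that visit $U(w^i)\le U(u)<2v$, which gives $B(w^i)\le4v$. The $w^i$ diagonal entry of $\Lambda$ is therefore at least $n^\star/16$. This entry exceeds $n_i$ by at most $1+\eta^2T\le2\rho\gamma^2$. Hence
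$$n_i\ge n^\star/20\quad\text{and}\quad B(u)\le v\qquad\text{from time }m_1\text{ on}.\tag{4}$$

**Step 2: precise estimates.** Consider a time $m\ge m_1$, before the trigger or in case (b), at which the following invariant holds:

> **(I)** $n_1,n_2\le4n^\star$, and no probe has been played at any time $\ge2m_1$.

Then $n_{12}=O(\gamma^2/Z^2)$, and by (4) both eigenvalues of $M$ are $\Theta(\gamma^2)$. Let $N_u$ be the sum of the squared $u$-coordinates of the samples. By (I) and Lemma 4, $N_u=\Theta(m)$.

Let $G$ be block diagonal with blocks $N/4$, $N_u$ and $M$ on the coordinates $x$, $u$ and $(w^1,w^2)$. On this layer's coordinates, $\Lambda-G$ is the sum of four terms. We list their norms after multiplication by $G^{-1/2}$ on both sides.

- The identity gives $O(\gamma^{-2})=O(\rho)$.
- The term $\eta^2Nee^\top$ gives $O(\rho)$.
- The $x$–$w^i$ entries are $\eta(N_+-N_-)/2=O(\eta\sqrt T)$. They give $O(\sqrt{\rho/m})=O(\rho)$.
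- The $u$–$w^i$ entries come from probes and are $O(\gamma^2/Z)$. They give $O(\beta_m/Z)$.

Thus both $\Lambda$ and $\Lambda-I$ lie between $(1-\delta)G$ and $(1+\delta)G$, where $\delta=O(\rho+\beta_m/Z)=O(1/Z)$. For $\{i,j\}=\{1,2\}$, put
$$\omega_i=\gamma\sqrt{(M^{-1})_{ii}}=\frac{\gamma}{\sqrt{n_i-n_{12}^2/n_j}}=\Theta(1).$$
This quantity never increases over time, and
$$B(u)=\Theta(\beta_m),\qquad B(w^i)=\omega_i+O(\rho+\beta_m/Z),\qquad\gamma^2u^\top\Lambda^{-1}w^i=O(\beta_m/Z).\tag{5}$$

Unconstrained least squares has $\xi=(\Lambda-I)^{-1}\eta Se$, and ridge regression has $\xi=\Lambda^{-1}(\eta Se-\theta^\circ)$. In both cases, comparison with $G$ and (2) yield
$$\xi_{w^i}=\big(1+O(1/Z)\big)\frac{\eta S}{n_i}+O(\rho),\qquad|\xi_u|+|\xi_x|=O\Big(\frac{\eta|S|+1}{\gamma\sqrt m}\Big)=O(\beta_m/Z).\tag{6}$$
In particular, $\|\xi\|_2=O(1/Z)$. The unconstrained solution lies in the unit ball, so (6) also holds for the constrained estimator.

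**Step 3: the invariant persists until the trigger.** By (3), (I) holds at times $m_1\le m\le2m_1$. While it holds before the trigger, (2) and (4)–(6) give
$$U(u)=v+\Theta(\beta_m)<1,\qquad U(w^i)=\omega_i+O(\rho+\beta_m/Z).$$
It follows that
$$\omega_i\ge v+\Omega(\beta_m)-O(\rho)\quad\text{whenever }w^i\text{ is played at time }m.\tag{7}$$
At such a time $n_i\le2n^\star$, so the bound $n_i\le4n^\star$ is preserved.

For $m\ge2m_1$, tuning state $i$ is visited more than $4n^\star$ times during $[m/2,m)$. So $u$ is chosen there at least once in this interval, and therefore
$$\omega_i\le v+O(\rho+\beta_m).\tag{8}$$

We claim that $U(u+2z^i)<U(u)$ for $m\ge2m_1$. By (2) and (6), $\langle\hat\theta,z^i\rangle=-v'/Z$, where
$$v'=v+vZ\rho+O(\rho+\beta_m/Z)>0.$$
The claim says that $B(u+2z^i)<B(u)+2v'/Z$. After squaring, this becomes
$$\gamma^2u^\top\Lambda^{-1}z^i+B(z^i)^2<\frac{v'B(u)}Z+\frac{v'^2}{Z^2}.$$
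By (5) and (8), the left side is at most $Z^{-2}(v^2+O(\rho+\beta_m))$. The right side is at least
$$Z^{-2}\big(v^2-O(\rho+\beta_m)\big)+\Omega\big((\rho+\beta_m)/Z\big).$$
The claim follows for large $Z$.

Since $U$ is convex, every probe then has index strictly below $U(u)<1$. No probe is played, and (I) persists. The segments and the parallelogram all have value $U(u)$, so $D_h=0$ for $m\ge2m_1$. For smaller $m$, we have $m|D_h|=O(\gamma^2)=O(\rho^2T)$. This proves (a).

**Step 4: exploration stops at the threshold.** Suppose the trigger occurs at a time $m\ge T/10$. Then $m\ge2m_1$ and $\beta_m=O(\rho)$. We show that
$$\omega_i=v+O(\rho).\tag{9}$$
The upper bound is (8). If $w^i$ is not played at any time $\ge2m_1$, then (3) gives $\omega_i\ge\gamma/\sqrt{n_i}\ge v$.

Otherwise, let $\tau$ be the time of its last play. One play changes $\omega_i$ by $O(\gamma^{-2})=O(\rho)$. By (7), immediately after this play,
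$$\omega_i\ge v+\Omega(\beta_\tau)-O(\rho).$$
From then on, $M$ changes only through plays of the other action $w^j$. If there are none, we are done.

If there are some, the case just treated shows that $\omega_j$ ends at $v-O(\rho)$ or above. By (8), it was at most $v+O(\rho+\beta_\tau)$ at time $\tau$. Since $n_j=\gamma^2/\omega_j^2+n_{12}^2/n_i$, the count $n_j$ grows by $O(\gamma^2(\rho+\beta_\tau))$ after the last play of $w^i$. As $n_{12}=O(\gamma^2/Z^2)$, this lowers $\omega_i$ by only $O((\rho+\beta_\tau)/Z^4)$. So (9) holds.

**Step 5: the jump.** The trigger leaves this layer's design matrix unchanged, so Step 2 applies throughout the frozen period. Let $X=\eta S/n^\star$, which is $\Theta(Z^2\rho)$ by (2). From (9) we get $n_i=(1+O(1/Z))n^\star$. Then (5) and (6) give
$$\xi_{w^i}=X+O(Z\rho),\qquad\langle\hat\theta,z^i\rangle=\frac{X-v}Z+O(\rho),\qquad B(w^i)=v+O(\rho).$$
Also, $B(w^1+w^2)=\sqrt2\,v\,(1+O(1/Z))$ and $B(u)=O(\rho)$. Therefore
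$$U(u+kz^i)=v+kX/Z+O(\rho)\quad(k=0,1,2),\qquad U(u+z^1+z^2)=v-\Theta(1/Z).$$
Each segment has value $v+2X/Z+O(\rho)$, and the parallelogram has value $v+X/Z+O(\rho)$. Thus $D_h=pX/Z+O(\rho)=\Theta(Z\rho)$.

Every non-relay state has optimal value $v$ and optimistic value $v+O(Z^2\rho)$. A relay has index $\bar y+O(\rho)$. The two relays have the same optimal value, by the proof of Lemma 3. By Lemma 4 and the induction hypothesis, $\bar y$ is within $O(Z^2\rho_{h+1}+T^{-1/2})=O(Z^2\rho)$ of that value. This proves (b). ∎

### B.4 Proof of Proposition 1

Write $\rho=\rho_2$. Suppose that, on the good event, the algorithm takes fewer than $T/Z^6$ exits in total. Then each entry is played at least $T/20$ times before the trigger, and Lemma 5(b) applies.

In the frozen period, write the mean target of entry $\sigma$ as $q_\sigma+E_\sigma$. Lemmas 4 and 5 give
$$|E_\sigma|=O(Z^2\rho),\qquad E_+-E_-=\Theta(Z\rho).$$
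Let $\theta^\star$ represent $Q_1^\star$ on layer 1, and put
$$\theta^\circ=\theta^\star+(E_++E_-)\,x+\tfrac12Z^2(E_+-E_-)\,w.$$
This vector lies in the unit ball and fits the mean targets of both entries exactly. It overestimates each exit by $\Theta(Z^3\rho)$. By Lemma 1,
$$\|\hat\theta-\theta^\circ\|_\Lambda\le2+\sqrt{T/Z^6}\cdot O(Z^3\rho)=O(\rho\sqrt T).$$

The entries give $\Lambda\succeq\Omega(T)(xx^\top+Z^{-4}ww^\top)$. So an entry has $\Lambda^{-1}$-norm $O(T^{-1/2})$, and an exit has $\Lambda^{-1}$-norm $O(Z^2T^{-1/2})$. Using $b_1\le\rho$, we obtain
$$U(\text{entry }\sigma)\le q_\sigma+O(Z^2\rho)<1,\qquad U(\text{exit }\sigma)\ge q_\sigma+\Omega(Z^3\rho)-O(Z^2\rho).$$

For large $Z$, the exit is strictly preferred at both start states. The frozen period then never ends, and the algorithm exits at least $T/2$ times. This is a contradiction. So, with probability at least $1/20$, there are at least $T/Z^6$ exits, each costing $\rho_2$. ∎

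### B.5 Choosing the scales

Now fix $Z=Z(H)$. By Lemma 2(1), we may assume that $\gamma_h\ge Z^4$ for every $h$.

*Proof of Theorem 1.* Let $q=\min\{1,\gamma_3/\gamma_2\}$ and $\rho_2=q^2/Z^8$. If $\max(b_1,b_2)>\rho_2$, apply Lemma 2(2).

Otherwise take $L=3$ and $\rho_3=qb_2/Z^2\le\rho_2$. Then
$$\eta_2=qb_2/Z^4=\rho_3/Z^2,\qquad\eta_2\sqrt T=\min(\gamma_2,\gamma_3)/Z^4\ge1,\qquad Z^2\rho_3\le b_3.$$
Proposition 1 gives the result. ∎

*Proof of Theorem 2.* Define $\epsilon_H=Z^4T^{-1/2}$ and $\epsilon_h=(\epsilon_{h+1}/Z^4)^{2/3}$ for $2\le h<H$. Then $\epsilon_2=\Theta(T^{-\frac12(2/3)^{H-2}})$. For large $T$, we have $Z^{-4}\ge\epsilon_2\ge\dots\ge\epsilon_H$. If $\max(b_1,b_2)>\epsilon_2$, apply Lemma 2(2).

Otherwise let $L$ be the first $h\ge3$ with $b_h\ge\epsilon_h$. It exists because $\gamma_H\ge Z^4$. Put
$$\rho_L=\epsilon_L/Z^2,\qquad\rho_h=\max\{\epsilon_h,\ \gamma_h^{-2},\ \rho_{h+1}\}\quad(2\le h<L).$$
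All hypotheses of Proposition 1 are immediate except $\eta_h\le\rho_{h+1}/Z^2$. The right side is at least $\epsilon_{h+1}/Z^4=\epsilon_h^{3/2}$, and there are three cases.

- If $\rho_h=\epsilon_h$, then $\eta_h\le\epsilon_h^{3/2}$.
- If $\rho_h=\gamma_h^{-2}$, then $\eta_h=T^{-1/2}=\epsilon_{H-1}^{3/2}\le\epsilon_h^{3/2}$.
- If $\rho_h=\rho_{h+1}$, then $\eta_h\le\rho_{h+1}^{3/2}\le\rho_{h+1}/Z^2$.

Since $\rho_2\ge\epsilon_2$, the theorem follows. ∎

## C Proof of Theorem 3

Constants in this section are absolute. Let $\iota=\ln((2+K)TH)$ and $A=C(K/\kappa)\sqrt{d\iota}$, with $C$ large. Define
$$\epsilon_h=4A^2\,T^{-2^{-(H-h+1)}},\qquad\text{so that}\qquad\epsilon_h=2A\sqrt{\epsilon_{h+1}}.$$
If $\epsilon_1>1/4$, the theorem follows from $\mathrm{Reg}(T)\le T$. Otherwise set $\gamma_1=2\epsilon_1\sqrt T$, and $\gamma_h=\sqrt{\epsilon_hT}$ for $h\ge2$. With $\alpha_h=\epsilon_h\sqrt T$, we have $1\le2\alpha_h\le\gamma_h\le\gamma_1$.

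**Deviation bound.** For a step $h$, define
$$\chi_\tau=r_{h,\tau}+V_{h+1}^\star(s_{h+1,\tau})-Q_h^\star(s_{h,\tau},a_{h,\tau}),\qquad e_\tau(\theta)=f(\langle\phi_{h,\tau},\theta\rangle)-Q_h^\star(s_{h,\tau},a_{h,\tau}).$$
The $\chi_\tau$ are martingale differences bounded by 2. Apply the second part of Lemma 6 to each point of a $1/((1+K)T)$-net of $\mathbb B_d$. Rounding $\theta$ to the net changes each $e_\tau$ by at most $1/T$. Hence, with probability at least $1-1/T$, for all $h$, $t$ and $\theta$,
$$2\sum_{\tau\le t}e_\tau\chi_\tau\le\tfrac12\sum_{\tau\le t}e_\tau^2+O(d\iota).$$

Let $\delta_\tau=(\bar V_{h+1,t}-V_{h+1}^\star)(s_{h+1,\tau})$, and let $\theta_h^\star$ represent $Q_h^\star$. Comparing the losses of $\hat\theta_{h,t}$ and $\theta_h^\star$ gives $\sum e_\tau^2\le2\sum e_\tau(\chi_\tau+\delta_\tau)$ at $\theta=\hat\theta_{h,t}$. Thus $\|e\|_2\le4\|\delta\|_2+O(\sqrt{d\iota})$.

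We also have $\|\hat\theta_{h,t}-\theta_h^\star\|_{\Lambda_{h,t}}\le\|e\|_2/\kappa+2$, and the range of $f$ forces $\kappa\le1$. Therefore
$$\big|f(\langle\phi,\hat\theta_{h,t}\rangle)-Q_h^\star\big|\le\frac K\kappa\Big(4\|\delta\|_2+O(\sqrt{d\iota})\Big)\|\phi\|_{\Lambda_{h,t}^{-1}}.\tag{10}$$

**Induction.** We claim that the left side of (10) is at most $\alpha_h\|\phi\|_{\Lambda_{h,t}^{-1}}$ for all $h$ and $t\ge1$. For $h=H$, this holds because $\delta=0$. If the claim holds at step $h$, then
$$(\gamma_h-\alpha_h)\|\phi\|_{\Lambda_{h,t}^{-1}}\le U_{h,t}-Q_h^\star\le(\gamma_h+\alpha_h)\|\phi\|_{\Lambda_{h,t}^{-1}}.\tag{11}$$
These norms decrease with $t$. So, for $t\ge t'\ge1$,
$$U_{h,t}-Q_h^\star\le(1+4\alpha_h/\gamma_h)(U_{h,t'}-Q_h^\star).$$
Considering separately $U_{h,t'}\ge1$ and $U_{h,t'}<1$, we obtain $\bar Q_{h,t}\le\bar Q_{h,t'}+4\alpha_h/\gamma_h$.

The action $a_{h,\tau}$ is greedy for $\bar Q_{h,\tau-1}$. Hence, for $2\le\tau\le t$,
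$$0\le(\bar V_{h,t}-V_h^\star)(s_{h,\tau})\le2\gamma_h\|\phi_{h,\tau}\|_{\Lambda_{h,\tau-1}^{-1}}+4\alpha_h/\gamma_h.$$
If $h\ge2$, Lemma 7 shows that the vector $\delta$ at step $h-1$ has norm at most $1+2\gamma_h\sqrt{2d\iota}+4\sqrt T\alpha_h/\gamma_h$. The coefficient in (10) at that step is then at most
$$A\big(\gamma_h+\sqrt T\alpha_h/\gamma_h\big)=2A\sqrt{\epsilon_hT}=\alpha_{h-1}.$$
This proves the claim.

**Regret.** By (11) and greediness, for $t\ge2$,
$$V_h^\star(s_{h,t})-Q_h^\star(s_{h,t},a_{h,t})\le2\gamma_h\|\phi_{h,t}\|_{\Lambda_{h,t-1}^{-1}}.$$
Sum over $h$ and $t$, using Cauchy–Schwarz and Lemma 7. The first episode and the failure event contribute at most $2H$. Thus $\mathrm{Reg}(T)\le2H+2H\gamma_1\sqrt{2Td\iota}$, which is the stated bound. ∎

## D Standard inequalities

**Lemma 6 (Azuma–Hoeffding).** Let $\chi_1,\chi_2,\dots$ be martingale differences with $|\chi_\tau|\le2$. For $a>0$,
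$$\Pr\Big[\max_{t\le n}\Big|\sum_{\tau\le t}\chi_\tau\Big|\ge a\Big]\le2\exp\big(-a^2/(8n)\big).$$
If the $e_\tau$ are predictable, then with probability at least $1-\delta$, for all $t$,
$$\sum_{\tau\le t}e_\tau\chi_\tau\le\tfrac14\sum_{\tau\le t}e_\tau^2+8\ln(1/\delta).$$

Both statements follow from the maximal inequality for the supermartingale $\exp(\mu\sum e_\tau\chi_\tau-2\mu^2\sum e_\tau^2)$.

**Lemma 7 (Abbasi-Yadkori et al., 2011, Lemma 11).** If $\phi_t\in\mathbb B_d$ and $\Lambda_t=I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$, then $\sum_{t\le T}\|\phi_t\|_{\Lambda_{t-1}^{-1}}^2\le2d\ln(1+T/d)$.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
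- N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. COLT, 2024.
- J. He, H. Zhao, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. JMLR, 2008.
- R. Wang, D. P. Foster and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.
- Y. Wang, R. Wang, S. S. Du and A. Krishnamurthy. Optimism in reinforcement learning with generalized linear function approximation. arXiv:1912.04136, 2019.
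- G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- R. Wu, A. Sekhari, A. Krishnamurthy and W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810, 2024.
- A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- H. Zhang, Z. Zheng and L. Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.
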